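# Outside the Ball: The Exact Bias of Local Updates under Bounded Client Minimizers

Claude

*Autonomous unpublished manuscript*

## Abstract

On quadratic clients with condition number $\kappa$, FedAvg, FedProx and MAML with small local step sizes minimize a surrogate with condition number $\chi\le\kappa$. Charles and Konečný conjectured that, when all client minimizers lie in a ball of radius $C$, the surrogate minimizer is within $2C(\sqrt\kappa-\sqrt\chi)/(\sqrt\kappa+\sqrt\chi)$ of the global minimizer. We disprove this conjecture, and also the published bound with constant $8$. We then find the exact worst case in every dimension $d\ge2$, which exceeds the conjectured value by a factor of order $\sqrt\kappa$. Two equally weighted clients in the plane attain it, and no shared spectral update with the same conditioning does better. The proof adapts Wang's reduction from noncommuting Hessians to scalar curvatures. For general smooth strongly convex clients, we show that the exact proximal bias is $C(\kappa-\chi)/(2\sqrt\kappa)$ and determine the FedAvg bias up to absolute constants.

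## 1 Introduction

Local steps change the point to which a federated method converges. FedAvg (McMahan et al., 2017), FedProx (Li et al., 2020) and MAML (Finn et al., 2017) all reweight each client's gradient according to its curvature. If the clients share a minimizer, the reweighting is harmless. The natural next question is how much error it causes when their minimizers are merely close.

Spectral filters describe all three methods on quadratics. Suppose client $i$ has weight $p_i$, minimizer $c_i$, and a Hessian $H_i$ with spectrum in $[\mu,L]$. Write $\kappa=L/\mu>1$. A continuous positive function $q$ determines an update direction and a surrogate condition number:

$$
\sum_i p_i\,q(H_i)H_i(x-c_i),\qquad
\chi(q)=\frac{\max_{[\mu,L]}hq(h)}{\min_{[\mu,L]}hq(h)}. \tag{1}
$$

Let $x_q$ be the zero of this direction and $x_*$ the global minimizer.

Charles and Konečný (2021) proposed an answer that depends only on the range of the filter. Assume $\|c_i\|\le C$, and let $a$ and $b$ be the smallest and largest eigenvalues among the matrices $q(H_i)$. For local-update filters, they conjectured that in every dimension

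$$
\|x_q-x_*\|\le 2C\,\frac{\sqrt b-\sqrt a}{\sqrt b+\sqrt a}. \tag{2}
$$

They showed that (2) holds and is tight for $d=1$. Their Lemma 5 states it for all $d$ with $8$ in place of $2$. Their Theorem 4 substitutes $\kappa/\chi$ for $b/a$ and is the basis of their comparison of methods.

Both inequalities fail in the plane, and we identify their exact replacement. Define

$$
\mathfrak d(\kappa,\chi)=(\kappa-\chi)\max_{s>0}\frac{\sqrt s\,(1+s)}{(1+\kappa s)(1+\chi s)},
\qquad 1\le\chi\le\kappa. \tag{3}
$$

For every method covered by their Theorem 4 and every $d\ge2$, the worst-case bias equals $C\,\mathfrak d(\kappa,\chi)$. It can exceed the diameter of the ball of client minimizers by an arbitrarily large factor.

**Contributions.** The paper has three parts. First, we characterize the worst-case bias of every filter by a scalar inequality and solve that inequality explicitly (Section 3). Second, we prove that (3) is the minimax frontier, that the standard methods lie on it, and that (2) fails whenever these methods have any bias (Section 4). Third, we treat nonquadratic clients, with an exact constant for proximal updates and the correct order for FedAvg (Section 5). Section 6 gives a counterexample that can be checked by hand.

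### 1.1 Related work

Our method comes from Wang (2026). That paper bounds the root-mean-square client gradient $\zeta_*$ at $x_*$, reduces noncommuting populations to scalar curvatures, and handles nonquadratic proximal updates through secant Hessians. It explicitly sets conjecture (2) aside. Under a gradient budget, the bias involves one inverse matrix, and one test vector suffices. Under a minimizer budget, it is a difference of two matrix-weighted means. We therefore need a certificate that tracks two vectors at once.

Matrix-weighted means are known to leave the convex hull of their data (Chamberlain and Leamer, 1976). Hendrickx and Rabbat (2020) show that $\|x_*\|=O(\sqrt\kappa\,C)$, and that rotated quadratics attain this order. Our planar population is of that kind. Zamani et al. (2024) describe the possible minimizers of a sum of convex functions. These results locate one minimizer. For quadratic FedAvg and FedProx, combining them with Wang's bound gives the order of our upper bound, but neither its exact value nor a matching lower bound.

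Other analyses study local updates under different assumptions. Malinovsky et al. (2020) and Pathak and Wainwright (2020) examine their fixed points. Koloskova et al. (2020) control client drift for small steps in terms of $\zeta_*$. Patel et al. (2024, 2025) give upper bounds on the quadratic FedAvg bias under Hessian similarity. Proposition 7 determines its order in that setting.

Our duality argument follows the lossless S-procedure (Megretski and Treil, 1993) and performance estimation (Drori and Teboulle, 2014).

## 2 Client objectives, monotone filters, and worst-case bias

Both $x_*$ and $x_q$ are weighted means of the client minimizers. This section fixes that notation and isolates the property of the standard filters that our proof uses.

### 2.1 Objective class and minimizer spread

A quadratic population consists of finitely many weights $p_i>0$ summing to one and objectives

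$$
f_i(x)=\tfrac12(x-c_i)^\top H_i(x-c_i),\qquad \mu I\preceq H_i\preceq LI .
$$

For positive-definite matrices $W_i$, define

$$
m_W=\Big(\sum_ip_iW_i\Big)^{-1}\sum_ip_iW_ic_i,\qquad
\bar c=\sum_ip_ic_i,\qquad
\sigma^2=\sum_ip_i\|c_i-\bar c\|^2 .
$$

Set $r(h)=hq(h)$ and $R_i=r(H_i)$. Then $x_*=m_H$ and $x_q=m_R$. We call $\sigma$ the spread of the minimizers. It satisfies $\sigma\le\max_i\|c_i\|$. Translating all $c_i$ changes neither $\sigma$ nor $m_H-m_R$.

### 2.2 The filters of standard local methods

The standard methods damp large curvatures without reversing their order.

**Definition 1 (Worst-case bias and monotone filters).** Let $\mathcal D(q)$ be the supremum of $\|x_q-x_*\|$ over quadratic populations with $\max_i\|c_i\|\le1$. Call $q$ *monotone* if $q$ is nonincreasing and $r$ is nondecreasing on $[\mu,L]$.

A monotone filter has $\chi(q)=r(L)/r(\mu)$ and $q(\mu)/q(L)=\kappa/\chi(q)$. With $K$ local steps, step size $\eta>0$ and proximal penalty $\lambda\ge0$, the two families in Theorem 4 of Charles and Konečný are contained in

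$$
\begin{aligned}
q(h)&=\sum_{k=0}^{K-1}\big(1-\eta(h+\lambda)\big)^k, &\eta&\le \frac1{L+\lambda} &&\text{(FedAvg, FedProx)},\\
q(h)&=\big(1-\eta(h+\lambda)\big)^{K-1}, &\eta&<\frac1{KL+\lambda} &&\text{(MAML type)}.
\end{aligned} \tag{4}
$$

Both families are monotone. In each, $q$ is nonincreasing, and it decreases strictly when $K\ge2$. In the first,

$$
\eta\, r(h)=\frac h{h+\lambda}\Big(1-\big(1-\eta(h+\lambda)\big)^K\Big)
$$

is a product of positive nondecreasing factors. In the second,

$$
r'(h)=\big(1-\eta(h+\lambda)\big)^{K-2}\big(1-\eta(Kh+\lambda)\big)>0 .
$$

The exact proximal filter $1/(h+\lambda)$ is also monotone. Its condition number $\chi_\lambda=\kappa(\mu+\lambda)/(L+\lambda)$ takes every value in $[1,\kappa)$.

## 3 Reducing the matrix problem to a scalar certificate

Different clients have different eigenvectors, but each client's $H_i$ and $R_i$ share theirs. We can therefore work one eigenvector at a time, provided that the multipliers are the same for all clients. We first show that this loses nothing and then construct the multipliers.

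### 3.1 An exact scalar criterion

The criterion depends only on the possible eigenvalue pairs. Let $\Omega\subset(0,\infty)^2$. An *$\Omega$-population* is a finite family $(p_i,c_i,H_i,R_i)$ in which each pair $H_i,R_i$ has a common orthonormal eigenbasis with eigenvalue pairs in $\Omega$.

**Theorem 2 (Scalar certificate).** *Suppose $\Omega$ contains two nonproportional points, and let $D>0$. The following are equivalent.*

*(a) There are linear forms $u=u(x,y)$ and $v=v(x,y)$ such that, for all $(h,r)\in\Omega$ and all real $c,x,y$,*

$$
c^2+2hu\,(x-c)-2rv\,(y-c)\ \ge\ \frac{(x-y)^2}{D^2}. \tag{5}
$$

*(b) Every $\Omega$-population satisfies $\|m_H-m_R\|\le D\sigma$.*

*(c) Every $\Omega$-population of two equally weighted clients with $\|c_1\|=\|c_2\|$ satisfies $\|m_H-m_R\|\le D\|c_1\|$.*

*Proof.* Assume (a), and translate so that $\bar c=0$. Form the vectors $U=u(m_H,m_R)$ and $V=v(m_H,m_R)$ using the coefficients of the two linear forms. Apply (5) to the coordinates of $c_i,m_H,m_R$ along each joint eigenvector of client $i$. Summing over its eigenbasis gives

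$$
\|c_i\|^2+2\langle U,H_i(m_H-c_i)\rangle-2\langle V,R_i(m_R-c_i)\rangle\ge \frac{\|m_H-m_R\|^2}{D^2}.
$$

Both inner products average to zero under the weights $p_i$. This proves (b), and (b) implies (c) because $\sigma\le\|c_1\|$.

Now assume (c). To each tuple $(h,r,c,x,y)$ with $(h,r)\in\Omega$, assign

$$
M=\big(hx(x-c),\ hy(x-c),\ rx(y-c),\ ry(y-c)\big),\qquad e=c^2-\frac{(x-y)^2}{D^2}.
$$

These quantities are homogeneous of degree two in $(c,x,y)$. Finite sums of pairs $(M,e)$ therefore form a convex cone $\mathcal C\subset\mathbb R^5$.

We claim that $(0,e)\in\mathcal C$ implies $e\ge0$. Collect the tuples in such a sum into vectors $\mathbf c,\mathbf x,\mathbf y$ and diagonal matrices $H,R$. The equation $M=0$ says that $H(\mathbf x-\mathbf c)$ and $R(\mathbf y-\mathbf c)$ are orthogonal to $\operatorname{span}\{\mathbf x,\mathbf y\}$. Let $J$ be the orthogonal reflection that fixes this span and negates its complement. Give equal weights to the clients $(\mathbf c,H,R)$ and $(J\mathbf c,JHJ,JRJ)$. Since

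$$
H(\mathbf x-\mathbf c)+JHJ(\mathbf x-J\mathbf c)=(I+J)H(\mathbf x-\mathbf c)=0,
$$

this population has $m_H=\mathbf x$. Likewise $m_R=\mathbf y$. Condition (c) gives $e\ge0$.

Separating $(0,-1)$ from $\mathcal C$ now gives linear forms $u,v$ and a number $t\ge0$, not all zero, such that every tuple satisfies

$$
te+2hu(x-c)-2rv(y-c)\ge0 .
$$

If $t=0$, letting $c\to\pm\infty$ forces $hu=rv$ throughout $\Omega$. Two nonproportional points then give $u=v=0$, a contradiction. Dividing by $t$ proves (a). $\square$

Taking $\Omega$ to be the graph of $r$ characterizes $\mathcal D(q)$ for every nonconstant filter. The constraints (5) are linear in five unknowns, namely $D^{-2}$ and the coefficients of $u$ and $v$. The theorem also shows that bounding the spread gives the same worst case as bounding every minimizer.

### 3.2 An explicit certificate

One choice of multipliers covers all monotone filters with a given condition number. Their normalized eigenvalue pairs $(h/\mu,\,r(h)/r(\mu))$ lie in

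$$
\Omega_{\kappa,\chi}=\{(h,r):\ 1\le r\le\chi,\ \ 1\le h/r\le\kappa/\chi\}.
$$

**Proposition 3 (Certificate on a quadrilateral).** *For $1\le\chi<\kappa$, every $\Omega_{\kappa,\chi}$-population satisfies $\|m_H-m_R\|\le\mathfrak d(\kappa,\chi)\,\sigma$.*

*Proof.* We verify (5) with $D=\mathfrak d=\mathfrak d(\kappa,\chi)$.

*The maximizer.* Write $P=(1+\kappa s)(1+\chi s)$ and $g(s)=\sqrt s(1+s)/P$. Then

$$
\frac{sg'(s)}{g(s)}=\frac12+\frac s{1+s}-\frac{\kappa s}{1+\kappa s}-\frac{\chi s}{1+\chi s}
=\frac{1-\kappa\chi s^2}{P}-\frac{1-s}{2(1+s)} .
$$

The middle expression is negative for $s>1/\kappa$, and $g(0)=0$. Hence the maximum in (3) is attained at some $s\in(0,1/\kappa]$ with

$$
\frac{(1+s)(1-\kappa\chi s^2)}P=\frac{1-s}2. \tag{6}
$$

Fix this $s$.

*The multipliers.* Put

$$
x_0=-s+\frac{\kappa s(1+s)}{1+\kappa s}=1-\frac{1+s}{1+\kappa s},
$$

and define $y_0$ in the same way with $\chi$ in place of $\kappa$. Then $x_0-y_0=\sqrt s\,\mathfrak d>0$. Introduce coordinates $(\xi,\omega)$ by $x=x_0\xi+\omega$ and $y=y_0\xi+\omega$. The right side of (5) becomes $s\xi^2$. Since $\kappa\ne\chi$, we may define $u$ and $v$ by

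$$
u-v=-s\xi+w_1\omega,\qquad \kappa u-\chi v=\xi+w_2\omega,
$$

where

$$
w_1=\frac{2(1-\chi s)}{\chi(1-s)}\in\Big[0,\frac2\chi\Big],\qquad
w_2=\frac{2(1-\kappa s)}{1-s}\in[0,2].
$$

These constants satisfy $w_2+\kappa\chi sw_1=2(1-\kappa\chi s^2)/(1-s)$. Equation (6) therefore gives

$$
\begin{aligned}
Z&:=(1+s)\Big(\frac{\kappa u}{1+\kappa s}-\frac{\chi v}{1+\chi s}\Big)\\
&=\frac{1+s}P\big[(\kappa u-\chi v)+\kappa\chi s(u-v)\big]=\frac{1-s}2\,\xi+\omega .
\end{aligned}
$$

The two expressions for each of $x_0$ and $y_0$ yield

$$
ux-vy=(\omega-s\xi)(u-v)+s\xi Z,\qquad
\kappa ux-\chi vy=(\omega+\xi)(\kappa u-\chi v)-\xi Z .
$$

Expanding, we obtain

$$
\begin{aligned}
2(ux-vy)&=s(1+s)\xi^2-2sw_1\xi\omega+2w_1\omega^2,\\
2(\kappa ux-\chi vy)&=(1+s)\xi^2+2w_2\xi\omega+2w_2\omega^2 .
\end{aligned} \tag{7}
$$

*Two edges.* Minimizing over $c$ turns (5) into

$$
\Phi_{h,r}:=2(hux-rvy)-(hu-rv)^2-s\xi^2\ge0 .
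$$

First take $(h,r)=t(1,1)$ with $1\le t\le\chi$. By (7),

$$
\Phi_{h,r}=s(t-1)(1-st)\,\xi^2+2sw_1t(t-1)\,\xi\omega+tw_1(2-tw_1)\,\omega^2 .
$$

Both diagonal coefficients are nonnegative. The determinant of this form is

$$
s(t-1)tw_1\big[2(1-st)-tw_1(1-s)\big]=2s(t-1)tw_1\,(1-t/\chi)\ge0 .
$$

Next take $(h,r)=t(\kappa,\chi)$ with $1/\chi\le t\le1$. Then

$$
\Phi_{h,r}=(1-t)(t-s)\,\xi^2+2w_2t(1-t)\,\xi\omega+tw_2(2-tw_2)\,\omega^2 .
$$

The diagonal coefficients are again nonnegative, and the determinant is

$$
(1-t)tw_2\big[2(t-s)-tw_2(1-s)\big]=2s(1-t)tw_2\,(\kappa t-1)\ge0 .
$$

Thus (5) holds on both segments. It is affine in $(h,r)$, so it holds on their convex hull, which is $\Omega_{\kappa,\chi}$. $\square$

The case $\chi=1$ is a classical form of the Kantorovich inequality, which we reuse in Section 5:

$$
\|m_H-\bar c\|\le\frac{\kappa-1}{2\sqrt\kappa}\,\sigma . \tag{8}
$$

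## 4 The exact frontier and the failure of the conjecture

A single family of planar populations makes Proposition 3 tight. The same family gives a lower bound for every filter and refutes (2).

### 4.1 Two clients in the plane

The two clients are mirror images whose low-curvature directions meet far from their minimizers. For $s>0$, give equal weights to

$$
c_\pm=(0,\pm1),\qquad H_\pm=\mu I+(L-\mu)n_\pm n_\pm^\top,\qquad
n_\pm=\frac{(\sqrt s,\pm1)}{\sqrt{1+s}} . \tag{9}
$$

**Lemma 4 (Planar population).** *Let $q$ be any positive filter, and put $\beta=r(L)/r(\mu)$. Population (9) has*

$$
x_q=\Big(\frac{(\beta-1)\sqrt s}{1+\beta s},\,0\Big),\qquad
\|x_q-x_*\|=\frac{|\kappa-\beta|\sqrt s\,(1+s)}{(1+\kappa s)(1+\beta s)} . \tag{10}
$$

*Proof.* Normalize $r(\mu)=1$, so that $R_\pm=I+(\beta-1)n_\pm n_\pm^\top$. The average of $R_\pm$ is diagonal, with first entry $(1+\beta s)/(1+s)$. The average of $R_\pm c_\pm$ is $\big((\beta-1)\sqrt s/(1+s),\,0\big)$. This gives $x_q$. The case $\beta=\kappa$ gives $x_*$, and subtraction gives the distance. $\square$

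### 4.2 The minimax frontier

Every monotone filter is optimal for its own condition number.

**Theorem 5 (Exact frontier).** *For $1\le\chi\le\kappa$,*

$$
\min_{q:\ \chi(q)\le\chi}\mathcal D(q)=\mathfrak d(\kappa,\chi),\qquad
\frac{\kappa-\chi}{4\sqrt\kappa}\le\mathfrak d(\kappa,\chi)\le\frac{\kappa-\chi}{2\sqrt\kappa}. \tag{11}
$$

*Every monotone filter with $\chi(q)=\chi$ attains the minimum. In each dimension $d\ge2$, two equally weighted clients attain its worst case.*

*Proof.* If $\chi(q)\le\chi$, then $\beta\le\chi\le\kappa$. The first coordinate of $x_q$ in (10) increases with $\beta$, so the bias is at least its value at $\beta=\chi$. Maximizing over $s$ gives $\mathcal D(q)\ge\mathfrak d(\kappa,\chi)$. For $d>2$, add coordinates with curvature $\mu$ and minimizer zero.

For a monotone filter with $\chi(q)=\chi<\kappa$, Proposition 3 gives the reverse inequality. A monotone filter with $\chi(q)=\kappa$ is constant and has no bias. Proximal and constant filters supply an example for every $\chi$.

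Finally, $s=1/\kappa$ in (3) gives the lower estimate in (11). The upper estimate follows from $1+s\le1+\chi s$ and $1+\kappa s\ge2\sqrt{\kappa s}$. $\square$

### 4.3 Consequences for local methods

The conjecture fails for every parameter choice in (4) that produces any bias. Write

$$
\Delta=\frac{\sqrt\kappa-\sqrt\chi}{\sqrt\kappa+\sqrt\chi}.
$$

On population (9), a monotone filter has $b/a=\kappa/\chi$, so the right side of (2) is $2\Delta$.

**Corollary 6 (The bounded-minimizer conjecture).** *Let $q$ be a nonconstant monotone filter, such as either filter in (4) with $K\ge2$, and let $\chi=\chi(q)$. Some population of the form (9) has bias*

$$
\big((\kappa\chi)^{1/4}+(\kappa\chi)^{-1/4}\big)\Delta>2\Delta .
$$

*This bias exceeds $8\Delta$ when $\kappa\chi\ge4096$. Moreover,*

$$
\tfrac14\sqrt\kappa\,\Delta\le\mathcal D(q)\le2\sqrt\kappa\,\Delta .
$$

*Proof.* Take $s=(\kappa\chi)^{-1/2}$ in (10), so that $(1+\kappa s)(1+\chi s)=s(\sqrt\kappa+\sqrt\chi)^2$. The last display follows from (11) and $\kappa-\chi=(\sqrt\kappa+\sqrt\chi)^2\Delta$. $\square$

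Proposition 3 also gives the sharp bound when only the range of the filter is known. Suppose $a\le q\le b$ on $[\mu,L]$, with $0<a<b$. The pairs $(r(h)/(\mu a),\,h/\mu)$ lie in $\Omega_{\kappa b/a,\,\kappa}$. Exchanging the roles of $H$ and $R$ gives

$$
\mathcal D(q)\le\mathfrak d(\kappa b/a,\kappa)\le\sqrt\kappa\,\frac{b-a}{2\sqrt{ab}} .
$$

By Lemma 4, the first inequality is an equality when $q(\mu)=a$ and $q(L)=b$.

Similar Hessians improve the order of the FedAvg bias only when they differ by less than about $\sqrt{\mu L}$.

**Proposition 7 (Hessian similarity).** *Let $q$ be the first filter in (4) with $\lambda=0$. Suppose $K\ge2$, $\kappa\ge2$ and $\tau>0$. Over quadratic populations with $\|c_i\|\le1$ and $\|H_i-H_j\|\le\tau$, the worst-case bias lies between $E/112$ and $2E$, where*

$$
E=\min\{\sqrt\kappa,\ \tau/\mu\}\,\min\{1,\ \eta LK\}.
$$

The lower bound uses (9) with a smaller value of $s$. Appendix A gives the proof.

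## 5 Bias beyond quadratics

Secant Hessians express the global minimizer as a weighted mean of the clients' local iterates. Inequality (8) then applies to those iterates.

In this section, each $f_i$ is $\mu$-strongly convex with $L$-Lipschitz gradient and minimizer $c_i$. For any $x,y$ there is a symmetric matrix $H$ with

$$
\nabla f_i(x)-\nabla f_i(y)=H(x-y),\qquad \mu I\preceq H\preceq LI. \tag{12}
$$

For $C^2$ functions, average the Hessian along the segment. In general, mollify $f_i$ and pass to a convergent subsequence of these matrices. Taking $y=c_i$ gives

$$
\langle\nabla f_i(x),x-c_i\rangle\ge\|\nabla f_i(x)\|^2/L. \tag{13}
$$

### 5.1 The exact proximal constant

Proximal updates have a closed-form worst case. For $\lambda\ge0$, client $i$ returns

$$
y_i(x)=\operatorname*{arg\,min}_y\Big\{f_i(y)+\frac\lambda2\|y-x\|^2\Big\}.
$$

Each map $y_i$ is $\lambda/(\mu+\lambda)$-Lipschitz, so $\sum_ip_iy_i$ has a unique fixed point $x_\lambda$.

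**Theorem 8 (Sharp nonlinear proximal bias).** *Every smooth strongly convex population satisfies*

$$
\|x_\lambda-x_*\|\le\frac L{L+\lambda}\cdot\frac{\kappa-1}{2\sqrt\kappa}\,\sigma=\frac{\kappa-\chi_\lambda}{2\sqrt\kappa}\,\sigma .
$$

*Equality holds for two equally weighted clients in the plane with $\|c_i\|=\sigma=1$.*

*Proof.* Write $y_i=y_i(x_\lambda)$. These points have mean $x_\lambda$; let $\sigma_y$ be their spread. The gradients $\nabla f_i(y_i)=\lambda(x_\lambda-y_i)$ average to zero, as do the gradients at $x_*$. By (12), there are secant matrices with $\sum_ip_iH_i(x_*-y_i)=0$. Inequality (8), applied to the points $y_i$, gives

$$
\|x_*-x_\lambda\|\le\frac{\kappa-1}{2\sqrt\kappa}\,\sigma_y .
$$

Put $\theta=L/(L+\lambda)$. It remains to show that $\sigma_y\le\theta\sigma$. If $\lambda=0$, then $y_i=c_i$. Otherwise, averaging (13) at the points $y_i$ and dividing by $\lambda$ gives

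$$
\frac\lambda L\,\sigma_y^2\le\sum_ip_i\langle x_\lambda-y_i,\ y_i-c_i\rangle\le-\sigma_y^2+\sigma_y\sigma ,
$$

which proves the claim.

For sharpness, use (9) with $s=1/\kappa$ and put $e_\pm=(1,\mp\sqrt s)/\sqrt{1+s}$. Define

$$
f_\pm(z)=\frac L2\|z-c_\pm\|^2-\frac{L-\mu}2\max\{0,\langle e_\pm,z-\theta c_\pm\rangle\}^2 .
$$

These functions are continuously differentiable. Their Hessians equal $LI$ on one half-plane and $H_\pm$ on the other, so they belong to the class.

The second term has zero gradient at both $c_\pm$ and $\theta c_\pm$. Hence $c_\pm$ minimizes $f_\pm$, and $\nabla f_\pm(\theta c_\pm)=-\lambda\theta c_\pm$. It follows that $y_\pm(0)=\theta c_\pm$ and $x_\lambda=0$.

At a point $z=(z_1,0)$ with $z_1\ge0$, we have $\nabla f_\pm(z)=-\lambda\theta c_\pm+H_\pm(z-\theta c_\pm)$. The first terms cancel between the clients. By Lemma 4, the average gradient vanishes at $x_*=\big(\theta(\kappa-1)/(2\sqrt\kappa),\,0\big)$. $\square$

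Nonquadratic clients are strictly harder under this budget. If $\lambda>0$, then $1<\chi_\lambda<\kappa$, and the upper estimate in (11) is strict. Under Wang's gradient budget, by contrast, quadratics already attain the proximal worst case.

### 5.2 Finite local gradient steps

The same argument applies to the whole local trajectory of FedAvg. Client $i$ starts at $y_{i,0}=x$ and iterates $y_{i,k+1}=y_{i,k}-\eta\nabla f_i(y_{i,k})$, where $0<\eta\le1/L$. Each step is $(1-\eta\mu)$-Lipschitz by (12). The map $x\mapsto\sum_ip_iy_{i,K}$ therefore has a unique fixed point $\hat x$.

**Theorem 9 (FedAvg on smooth strongly convex clients).** *The fixed point satisfies*

$$
\|\hat x-x_*\|\le\sqrt{2\kappa}\,\min\{1,\eta LK\}\,\sigma .
$$

*If $K\ge2$ and $\kappa\ge2$, some quadratic population with $\|c_i\|=\sigma=1$ has bias at least $\sqrt\kappa\min\{1,\eta LK\}/56$.*

For long trajectories, contraction keeps $\hat x$ near $\bar c$. For short ones, we apply (8) to all local iterates together. Appendix B proves both cases.

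## 6 A worked counterexample and limitations

The failure of the published bound can be confirmed without the certificate. We give an example with integer Hessians and then state what remains outside our results.

### 6.1 Two local steps suffice

For a positive integer $m$, give equal weights to

$$
H_\pm=\begin{pmatrix}2&\pm m\\ \pm m&m^2+1\end{pmatrix},\qquad c_\pm=(0,\pm1).
$$

Here $\mu=1$, $L=m^2+2$ and $C=1$. Run FedAvg with $K=2$ and $\eta=2/(2m^2+5)<1/L$, so that $q(h)=2-\eta h$. On the horizontal axis, the clients' gradients and updates are mirror images, and their second coordinates cancel.

At $x=(m/2,0)$, the first coordinate of $H_\pm(x-c_\pm)$ is zero. Thus $x_*=(m/2,0)$.

At $x=(m/3,0)$, the first coordinates of $H_\pm(x-c_\pm)$ and $H_\pm^2(x-c_\pm)$ are $-m/3$ and $-m(2m^2+5)/3$. The first coordinate of $(2H_\pm-\eta H_\pm^2)(x-c_\pm)$ is therefore zero, and $x_q=(m/3,0)$.

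The bias is $m/6$, which is unbounded. Yet $b/a<2$, so the bound with constant $8$ is below $1.38$ for every $m$. For instance, $m=12$ gives $x_*=(6,0)$ and $x_q=(4,0)$.

### 6.2 Scope and limitations

The correction concerns the accuracy bounds of Charles and Konečný. Their surrogate identity and conditioning formulas are unaffected. At fixed $\kappa$, both $\Delta$ and $\mathfrak d$ decrease with $\chi$, so they rank monotone filters in the same order. What changes is the size of the error and its growth with $\kappa$.

Our results assume exact gradients, full participation and a common local rule. For a general nonmonotone filter, Theorem 2 gives an exact characterization but no closed form. Proposition 7 and Theorem 9 are sharp only up to absolute constants.

**Conclusion.** Bounded client minimizers do not bound the bias of local updates independently of the condition number. In every dimension above one, the exact quadratic worst case for the methods in (4) is $C\,\mathfrak d(\kappa,\chi)$, and no shared filter with the same conditioning improves it. On general smooth strongly convex clients, the exact proximal worst case is $C(\kappa-\chi)/(2\sqrt\kappa)$.

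## References

- G. Chamberlain and E. Leamer. Matrix weighted averages and posterior bounds. *Journal of the Royal Statistical Society B*, 1976.
- Z. Charles and J. Konečný. Convergence and accuracy trade-offs in federated learning and meta-learning. *AISTATS*, 2021. Statement numbers follow arXiv:2103.05032.
- Y. Drori and M. Teboulle. Performance of first-order methods for smooth convex minimization: a novel approach. *Mathematical Programming*, 2014.
- C. Finn, P. Abbeel and S. Levine. Model-agnostic meta-learning for fast adaptation of deep networks. *ICML*, 2017.
- J. Hendrickx and M. Rabbat. Stability of decentralized gradient descent in open multi-agent systems. *IEEE CDC*, 2020.
- A. Koloskova, N. Loizou, S. Boreiri, M. Jaggi and S. Stich. A unified theory of decentralized SGD with changing topology and local updates. *ICML*, 2020.
- T. Li, A. Sahu, M. Zaheer, M. Sanjabi, A. Talwalkar and V. Smith. Federated optimization in heterogeneous networks. *MLSys*, 2020.
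- G. Malinovsky, D. Kovalev, E. Gasanov, L. Condat and P. Richtárik. From local SGD to local fixed-point methods for federated learning. *ICML*, 2020.
- H. B. McMahan, E. Moore, D. Ramage, S. Hampson and B. Agüera y Arcas. Communication-efficient learning of deep networks from decentralized data. *AISTATS*, 2017.
- A. Megretski and S. Treil. Power distribution inequalities in optimization and robustness of uncertain systems. *Journal of Mathematical Systems, Estimation, and Control*, 1993.
- K. K. Patel, M. Glasgow, A. Zindari, L. Wang, S. Stich, Z. Cheng, N. Joshi and N. Srebro. The limits and potentials of local SGD for distributed heterogeneous learning with intermittent communication. *COLT*, 2024.
- K. K. Patel, A. Zindari, S. Stich and L. Wang. Revisiting consensus error: a fine-grained analysis of local SGD under second-order data heterogeneity. *NeurIPS*, 2025.
- R. Pathak and M. Wainwright. FedSplit: an algorithmic framework for fast federated optimization. *NeurIPS*, 2020.
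- M. Wang. Faster to the wrong answer: the price of local updates in federated optimization. arXiv:2611.24057, 2026.
- M. Zamani, F. Glineur and J. Hendrickx. On the set of possible minimizers of a sum of convex functions. *IEEE Control Systems Letters*, 2024.

## Appendix A. FedAvg under Hessian similarity

This appendix proves Proposition 7. Write $q(h)=\sum_{k<K}(1-\eta h)^k$ and $\varepsilon=\min\{1,\eta LK\}$.

*The gain in conditioning.* For $K\ge2$ and $\kappa\ge2$,

$$
\frac\varepsilon{14}\le1-\frac\chi\kappa=1-\frac{q(L)}{q(\mu)}\le\varepsilon. \tag{14}
$$

The upper bound follows from $q(\mu)\le K$ and $q(L)\ge K\max\{0,1-\eta LK\}$. For the lower bound, put $t=1-\eta L/2\ge1/2$. Then

$$
q(\mu)\ge\sum_{k<K}t^k,\qquad q(L)\le\sum_{k<K}t^{2k}=\frac{1+t^K}{1+t}\sum_{k<K}t^k .
$$

Consequently,

$$
1-\frac{q(L)}{q(\mu)}\ge\frac{t(1-t^{K-1})}{1+t}\ge\frac{1-e^{-\eta LK/4}}3\ge\frac{1-e^{-1/4}}3\,\varepsilon\ge\frac\varepsilon{14}.
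$$

*Lower bound.* Use (9) with $\sqrt s=\min\{\kappa^{-1/2},\,\tau/(2L)\}$. Then $\|H_+-H_-\|=2(L-\mu)\sqrt s/(1+s)\le\tau$. By (10) and (14), the bias is at least $(\kappa-\chi)\sqrt s/4\ge E/112$.

*Upper bound.* Equations (11) and (14) bound the bias by $\sqrt\kappa\,\varepsilon/2$. It remains to bound it by $2\varepsilon\tau/\mu$.

Put $\rho=1-\eta\mu$ and $Q_i=q(H_i)$. Telescoping gives $\|(I-\eta H_i)^k-(I-\eta H_1)^k\|\le k\rho^{k-1}\eta\tau$. Since $\eta R_i=I-(I-\eta H_i)^K$ and $q(\mu)=\sum_{k<K}\rho^k$,

$$
\|Q_i-Q_1\|\le\eta K\tau\,q(\mu),\qquad \|R_i-R_1\|\le\tau\,q(\mu),\qquad
\bar R:=\sum_ip_iR_i\succeq\mu q(\mu)I .
$$

Let $g_i=\nabla f_i(x_*)$ and $\zeta_*^2=\sum_ip_i\|g_i\|^2$. The $g_i$ have mean zero, so (13) gives $\zeta_*^2\le L\sum_ip_i\langle g_i,\bar c-c_i\rangle\le L\zeta_*\sigma$. Hence $\zeta_*\le L$. Now use the identities

$$
x_q-x_*=-\bar R^{-1}\sum_ip_i(Q_i-Q_1)g_i,\qquad
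x_q-\bar c=\bar R^{-1}\sum_ip_i(R_i-R_1)(c_i-\bar c).
$$

The first bounds the bias by $\eta LK\tau/\mu$. The second gives $\|x_q-\bar c\|\le\tau/\mu$, and its case $K=1$ gives $\|x_*-\bar c\|\le\tau/\mu$. The bias is therefore at most $\min\{\eta LK,2\}\,\tau/\mu\le2\varepsilon\tau/\mu$. $\square$

## Appendix B. FedAvg on nonquadratic clients

This appendix proves Theorem 9. The lower bound follows from (11) and (14). For the upper bound, start all local trajectories at $\hat x$. Write $\mathbb E$ and $\operatorname{Var}$ for the mean and total variance under the weights $p_i$. Since $\mathbb E y_{i,K}=\hat x$,

$$
\begin{aligned}
\mathbb E\|\hat x-c_i\|^2&=\|\hat x-\bar c\|^2+\sigma^2,\\
\mathbb E\|y_{i,K}-c_i\|^2&=\|\hat x-\bar c\|^2+\operatorname{Var}(y_{i,K}-c_i).
\end{aligned} \tag{15}
$$

*Long trajectories.* Suppose $\eta LK\ge1$. Contraction gives $\|y_{i,K}-c_i\|\le e^{-\eta\mu K}\|\hat x-c_i\|$. By (15),

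$$
\|\hat x-\bar c\|^2\le\frac{\sigma^2}{e^{2\eta\mu K}-1}\le\frac{\kappa\sigma^2}2 .
$$

Theorem 8 with $\lambda=0$ gives $\|x_*-\bar c\|\le\sqrt\kappa\,\sigma/2$. The two distances sum to at most $\sqrt{2\kappa}\,\sigma$.

*Short trajectories.* Suppose $\eta LK<1$, and put $S=\mathbb E\sum_{k<K}\|y_{i,k+1}-y_{i,k}\|^2$. Inequality (13) and $\eta\le1/L$ give

$$
\|y_{i,k+1}-c_i\|^2\le\|y_{i,k}-c_i\|^2-\frac{\|y_{i,k+1}-y_{i,k}\|^2}{\eta L}.
$$

Summing over $k$, averaging over $i$ and using (15), we obtain

$$
\frac S{\eta L}\le\sigma^2-\operatorname{Var}(y_{i,K}-c_i)\le2\sigma\sqrt{\operatorname{Var}(y_{i,K})}\le2\sigma\sqrt{KS}.
$$

Thus $KS\le4(\eta LK\sigma)^2$.

Now regard the points $y_{i,k}$ with $0\le k<K$ as a population with weights $p_i/K$. Let $\bar y$ and $\sigma_y$ be its mean and spread. By Cauchy–Schwarz,

$$
\|\bar y-\hat x\|^2+\sigma_y^2=\frac1K\sum_{k<K}\mathbb E\|y_{i,k}-\hat x\|^2\le\frac{K-1}2\,S\le2(\eta LK\sigma)^2 .
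$$

The fixed-point equation says that the gradients $\nabla f_i(y_{i,k})$ have mean zero in this population. By (12), $x_*$ is a matrix-weighted mean of the points $y_{i,k}$, with matrices between $\mu I$ and $LI$. Inequality (8) and Cauchy–Schwarz give

$$
\|x_*-\hat x\|\le\|\bar y-\hat x\|+\frac{\kappa-1}{2\sqrt\kappa}\,\sigma_y
\le\frac{\kappa+1}{2\sqrt\kappa}\sqrt{\|\bar y-\hat x\|^2+\sigma_y^2}
\le\sqrt{2\kappa}\,\eta LK\,\sigma. \qquad\square
$$
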